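# The peak gain of an input-constrained funnel controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the gain of the input-constrained funnel controller of Berger (2025) becomes. For nonlinear systems it can be unbounded, contrary to a statement in that work. A fading-memory bound excludes this if, and only if, it decays at least at the rate $\alpha$ of the desired funnel. For linear time-invariant systems with bounded perturbations the gain is always bounded, without a minimum phase assumption. Suppose such a system is observable, has a single output, and its $n$ poles with $\operatorname{Re}\lambda\ge-\alpha$ lie in a fixed disc. For the standard saturation and a gain function with $N(1)=0$, the worst-case peak gain that persists in arbitrarily wide funnels is then $4\sum(\operatorname{Re}\lambda+\alpha)+o(n)$. For these systems we also determine, to the same accuracy, how fast any funnel must open if it stays within a given factor of the error envelope.

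## 1. Introduction

This paper concerns the gain of the funnel controller proposed in Berger (2025) for systems

$$y^{(r)}(t)=f\big(d(t),T(y,\dot y,\ldots,y^{(r-1)})(t),u(t)\big),\qquad u(t)=\operatorname{sat}(v(t)).\tag{1}$$

In unconstrained funnel control, see Berger et al. (2021), the gain rises until the input is strong enough to push the error back. Under saturation a higher gain yields no additional force. Instead, it sets the speed at which the funnel opens, while the funnel closes at a prescribed rate $\alpha$. What, then, determines its size?

For linear systems with many slow poles in a fixed disc, the answer is the value at $a=\alpha$ of

$$H(a):=\sum_{\lambda\text{ pole}}\max\{\operatorname{Re}\lambda+a,0\}.$$

This quantity is known from a different problem. It is the entropy which gives the minimal data rate for stabilization or estimation with exponential rate $a$, see Colonius (2012) and Liberzon and Mitra (2018). Under the assumptions listed in the abstract, we show that the worst-case peak gain is $4H(\alpha)$ to leading order. The zeros, the relative degree and the high-frequency gain do not enter.

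The closest earlier results are the following. Berger (2024) proves, for a precursor of the controller, that the gains are bounded for minimum phase systems with the high-gain property if the saturation level is so large that it is never reached. Berger (2025, Thm. 3.1(ii)) asserts a bounded gain for any saturation level. We show that this needs an additional memory condition, and we identify the sharp one. Other designs for prescribed performance under saturation appear in Trakas and Bechlioulis (2026), Ni et al. (2026) and Dong et al. (2026). We are not aware of matching upper and lower bounds for the gain, or for the speed of widening, in this literature.

*Nomenclature.* The Euclidean norm is $\|\cdot\|$. Eigenvalues are listed with algebraic multiplicity. The letter $c$ denotes positive constants which may change from line to line.

*System class.* The saturation is continuous, satisfies $\|\operatorname{sat}(v)\|\le M$, and is the identity near $0$. Hence $\kappa(v):=\|v-\operatorname{sat}(v)\|\le c_0\|v\|$ for some $c_0$. For the standard saturation we may take $c_0=1$.

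We write $\mathcal N^{m,r}$ for the class of systems (1) in Berger (2025). There $d$ is bounded, $f$ is continuous, $T$ is causal, locally Lipschitz and locally bounded, and a sector bound holds in terms of the supremum of the past output derivatives. Let $w:\mathbb R_{\ge0}\to(0,\infty)$ be continuous and nonincreasing. A system in $\mathcal N^{m,r}$ has *memory $w$* if

$$\|f(d(t),T(\zeta)(t),u)\|\le c\Big(1+\max_{0\le s\le t}w(s)\|\zeta(t-s)\|\Big)$$

for almost all $t\ge0$, all $\|u\|\le M$ and all continuous $\zeta$ which extend the initial data. Every system in $\mathcal N^{m,r}$ has memory $w\equiv1$.

Our main results concern systems

$$\dot x=Ax+Bg(t,x,u),\quad x(0)=x^0,\quad y=Cx\in\mathbb R^m,\tag{2}$$

with $CA^iB=0$ for $0\le i\le r-2$. Here $g$ is a Carathéodory function with $\|g(t,x,u)\|\le\bar g$ whenever $\|u\|\le M$, for instance $g=u+d(t)$. Nothing is assumed about the zeros or about $CA^{r-1}B$. An eigenvalue $\lambda$ of $A$ is a *slow pole* if $\operatorname{Re}\lambda\ge-\alpha$, and $n$ is the number of slow poles.

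*Control objective.* Let $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$. The filtered tracking error $e_r$ defined below is to stay within a funnel of radius $\psi$, whose desired shape is

$$\psi_{\rm des}(t)=\big(\psi^0-\tfrac\beta\alpha\big)e^{-\alpha t}+\tfrac\beta\alpha .$$

For (2) we measure the data relative to this funnel by

$$\delta:=\frac{\|x^0\|}{\psi^0}+\frac\alpha\beta\big(M+\bar g+\|y_{\rm ref}\|_{W^{r,\infty}}\big).$$

The designer can make $\delta$ small by choosing a wide funnel. We seek the part of the gain which cannot be removed in this way.

## 2. Funnel control structure

The controller of Berger (2025) reads

$$\boxed{\begin{aligned}e_r&=p(\tfrac{d}{dt})(y-y_{\rm ref}),\qquad p(s)=(s+k_1)\cdots(s+k_{r-1}),\\ \dot\psi&=-\alpha\psi+\beta+\psi\,\frac{\kappa(v)}{\|e_r\|},\qquad\psi(0)=\psi^0,\\ k&=\big(1-\|e_r\|^2/\psi^2\big)^{-1},\qquad v=N(k)e_r.\end{aligned}}\tag{3}$$

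The parameters are $\alpha,\beta>0$, $k_i>\alpha$, $\psi^0>\beta/\alpha$ and a continuous surjection $N:\mathbb R_{\ge0}\to\mathbb R$. We assume $\|e_r(0)\|<\psi^0$, and the quotient is $0$ where $e_r=0$. The feedback gain is $|N(k)|$. Put

$$\rho:=\frac{\|e_r\|}{\psi},\qquad e^*(t):=\max_{0\le s\le t}e^{-\alpha(t-s)}\|e_r(s)\|.$$

We call $e^*$ the *error envelope*. Along solutions of (3),

$$\psi\ge\psi_{\rm des},\qquad-\alpha\psi\le\dot\psi\le c_0|N(k)|\psi,\qquad e^*(t)\le\psi(t)\max_{[0,t]}\rho.\tag{4}$$

The first lemma refines the barrier argument in Berger (2025) and does not involve the system.

**Lemma 2.1.** *Let $e_r$ be locally absolutely continuous on $[0,\omega)$ and let $\psi>\|e_r\|$ solve (3). Assume that $\|\dot e_r+ae_r\|\le Ke^*+b\psi$ almost everywhere, where $a\ge\alpha$ and $K,b\ge0$. Then $k$ is bounded, and*

$$k(t)>k(0)\quad\Longrightarrow\quad\|v(t)\|\le K\|e_r(t)\|+\big(b+\tfrac{\alpha}{\beta}M\big)\psi(t).$$

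*Proof.* Put $b':=b+\alpha M/\beta$. Since $\kappa(v)\ge\|v\|-M$, we have, almost everywhere on $\{\rho>0\}$,

$$\dot\rho\le\frac{e_r^\top(\dot e_r+\alpha e_r)}{\|e_r\|\psi}-\frac{\kappa(v)}\psi\le K\max_{[0,t]}\rho+b'-\rho|N(k)|.$$

Let $\varepsilon\in(\rho(0),1)$ satisfy $\varepsilon|N(1/(1-\varepsilon^2))|>K\varepsilon+b'$. If $t_1$ were the first time with $\rho(t_1)=\varepsilon$, then $\dot\rho<0$ almost everywhere in a left neighborhood of $t_1$, which is impossible. So no such level is attained, and this is the asserted implication. Such levels exist because $|N|$ is unbounded on every half-line. Hence $k$ is bounded. $\Box$

To apply the lemma to (2) we need spaces of exponential sums. Let $\Lambda$ be a finite, conjugation-invariant list of numbers with positive real part. Let $E(\Lambda)$ be the space of real solutions of $\prod_{\mu\in\Lambda}(\frac d{dt}-\mu)z=0$. On this space, $\|z\|_\infty$ and $\|z\|_2$ denote norms over $(-\infty,0]$. Define, for $t\ge0$,

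$$D(\Lambda):=\max_{\|z\|_\infty\le1}|\dot z(0)|,\qquad\Gamma_\Lambda(t):=\max_{\|z\|_\infty\le1}|z(t)|.$$

The space is translation invariant. Hence, for nonempty $\Lambda$, the function $\Gamma_\Lambda$ is nondecreasing, $\Gamma_\Lambda(0)=1$ and $\Gamma_\Lambda(s+t)\le\Gamma_\Lambda(s)\Gamma_\Lambda(t)$. For $a>\alpha$, let $\Lambda_a$ be the list of the numbers $\lambda+a$, where $\lambda$ runs through the slow poles.

**Lemma 2.2.** *Let $a>\alpha$. There is $c$, depending only on $A,B,C,p,\alpha,a$, such that every solution of (2) with $\|u\|\le M$ satisfies*

$$\|\dot e_r(t)+ae_r(t)\|\le D(\Lambda_a)e^*(t)+c\delta\psi_{\rm des}(t)\quad\text{for almost all }t\ge0\tag{5}$$

*and, if $n\ge1$,*

$$\|e_r(t)\|\le\Gamma_{\Lambda_a}(t-s)\big(e^*(s)+c\delta\psi_{\rm des}(s)\big)\quad\text{for }0\le s\le t.\tag{6}$$

*Proof.* We have $e_r=Cp(A)x-p(\frac d{dt})y_{\rm ref}$. Let $P$ be the spectral projection for the slow poles. Then

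$$\|(I-P)x(s)\|\le c\big(e^{-\alpha s}\|x^0\|+\bar g\big)\le c\delta\psi_{\rm des}(s).$$

Fix $t$, and put $\xi(s):=e^{as}e^{A(s-t)}Px(t)$ and $\Delta:=\delta e^{at}\psi_{\rm des}(t)$. For $0\le s\le t$,

$$\xi(s)-e^{as}Px(s)=\int_s^te^{(A+aI)(s-\sigma)}PB\,e^{a\sigma}g(\sigma,x(\sigma),u(\sigma))\,d\sigma .$$

The kernel decays exponentially in $\sigma-s$, so this has norm at most $c\Delta$. In particular $\|\xi(0)\|\le c\Delta$, and hence $\|\xi(s)\|\le c\Delta$ for all $s\le0$.

The function $z:=Cp(A)\xi$ has components in $E(\Lambda_a)$. As $e^{as}\psi_{\rm des}(s)$ is nondecreasing, $\|z(s)-e^{as}e_r(s)\|\le c\Delta$ on $[0,t]$. Therefore

$$\sup_{\sigma\le s}\|z(\sigma)\|\le e^{as}e^*(s)+c\Delta,\qquad0\le s\le t.$$

If (2) holds at $t$, then also $\|\dot z(t)-e^{at}(\dot e_r(t)+ae_r(t))\|\le c\Delta$. Now apply the definitions of $D$ and $\Gamma$ to translates of $\nu^\top z$, for unit vectors $\nu$, and divide by $e^{at}$. $\Box$

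For real lists, the inequality of Newman (1976), with the constant of Borwein and Erdélyi (1995, Thm. 6.1.1), states that

$$D(\Lambda)\le9\sum_{\mu\in\Lambda}\mu.\tag{7}$$

Repeated exponents are covered by passing to the limit. Borwein and Erdélyi record the conjecture that the best constant is $4$. We do not use that statement. The tool we need is an asymptotic description of $E(\Lambda)$ for long, possibly complex, lists.

**Lemma 2.3.** *Let $\Lambda^j$ be lists with $\sum_{\mu\in\Lambda^j}\operatorname{Re}\mu=1$ and $\max_{\mu\in\Lambda^j}|\mu|\to0$ as $j\to\infty$.*

(i) *For each $\sigma\in(0,\sqrt8)$ there are $z_j\in E(\Lambda^j)$ with*
$$\limsup_j\|z_j\|_\infty\le1,\qquad\sup_j\|z_j\|_2<\infty,\qquad\lim_jz_j(t)\ge\cosh(\sigma\sqrt t)\quad(t\ge0).$$

(ii) *If all lists lie in one sector $|\mu|\le c\operatorname{Re}\mu$, then $\limsup_jD(\Lambda^j)\le4$, and $\Gamma_{\Lambda^j}(t)\le\cosh\sqrt{8t}+o(1)$ uniformly on bounded intervals.*

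*Proof.* The Blaschke products

$$\Theta_j(s):=\prod_{\mu\in\Lambda^j}\frac{s-\mu}{s+\bar\mu}=\prod_{\mu\in\Lambda^j}\Big(1-\frac{2\operatorname{Re}\mu}{s+\bar\mu}\Big)$$

converge to $e^{-2/s}$ locally uniformly on $\mathbb C\setminus\{0\}$. Let $\mathcal H^2_\pm$ be the Hardy spaces of the right and left half-planes, and let a hat denote the Laplace transform.

*Step 1: We construct a limit function for (i).* Take a smooth probability density $q$ with compact support in $(\sigma,\sqrt8)$, and put

$$F(t):=\int\cosh(\xi\sqrt t)\,q(\xi)\,d\xi,\qquad F_-(t):=F(-t).$$

Then $F$ is entire and $F(t)\ge\cosh(\sigma\sqrt t)$ for $t\ge0$. On $\mathbb R_{\ge0}$ we have $|F_-|\le1$, and $F_-$ decays rapidly together with its derivatives.

The radial function $F_-(x_1^2+x_2^2)$ is a Schwartz function on $\mathbb R^2$ and is entire of exponential type at most $\sqrt8$. By the Paley–Wiener theorem, its Fourier transform is supported in the disc of radius $\sqrt8$. In polar coordinates this means that, for some bounded $W$,

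$$F_-(t)=\int_0^2J_0(2\sqrt{\eta t})W(\eta)\,d\eta,\qquad\text{so that}\qquad\hat F_-(s)=\frac1s\int_0^2e^{-\eta/s}W(\eta)\,d\eta .$$

Thus $e^{2/s}\hat F_-(s)=s^{-1}U(1/s)$, where $U(s)=\int_0^2e^{(2-\eta)s}W(\eta)\,d\eta$ belongs to $\mathcal H^2_-$. The map $U\mapsto s^{-1}U(1/s)$ preserves $\mathcal H^2_-$. Hence $e^{2/s}\hat F_-\in\mathcal H^2_-$.

*Step 2: We prove (i).* Let $z_j$ be the orthogonal projection of $F$ onto $E(\Lambda^j)$ in $L^2(-\infty,0)$. The Laplace transforms of the functions $z(-\cdot)$, $z\in E(\Lambda^j)$, span $\mathcal H^2_+\ominus\Theta_j\mathcal H^2_+$. Up to a constant factor, $\|F-z_j\|_2$ is therefore the norm of the $\mathcal H^2_+$-component of $\hat F_-/\Theta_j\in L^2(i\mathbb R)$. It tends to $0$ by Step 1 and dominated convergence.

Next we use an $L^2$ Markov inequality, cf. Borwein et al. (1994) and Erdélyi (2016), whose short proof we recall. Represent $\frac d{dt}$ on the complexification of $E(\Lambda^j)$ by a triangular matrix $Q$ in an orthonormal basis. Its diagonal is $\Lambda^j$. The matrix $Q+Q^*$ represents the form $|z(0)|^2$, so it has rank one and trace $2$. Hence $|z(0)|^2\le2\|z\|_2^2$ and, for large $j$, $\|Q\|\le\max|\mu|+\sqrt2\le2$. It follows that

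$$\|z_j-F\|_\infty^2\le2\|z_j-F\|_2\,\|\dot z_j-\dot F\|_2\to0,$$

and the Taylor series gives $|z_j(\zeta)|\le\sqrt2\|F\|_2e^{2|\zeta|}$ on $\mathbb C$. By Vitali's theorem, $z_j\to F$ locally uniformly on $\mathbb C$. This proves (i).

*Step 3: We estimate Laplace transforms under the assumption of (ii).* Write

$$\Phi_j(s):=\Theta_j(s)\frac{s^2}{(s+1)^2}=1+\hat\varphi_j(s).$$

Since $|i\omega-\mu|\ge|\omega|\operatorname{Re}\mu/|\mu|$, we have

$$|\Theta_j'(i\omega)|=\sum_\mu\frac{2\operatorname{Re}\mu}{|i\omega-\mu|^2}\le\frac c{\omega^2},\qquad|\Theta_j(i\omega)-1|\le\min\Big\{2,\frac c{|\omega|}\Big\}.$$

So $\Phi_j-1$ and $\Phi_j'$ are bounded in $L^2(i\mathbb R)$, uniformly in $j$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\int_0^\infty|\varphi_j|\le c$.

Let $z_j\in E(\Lambda^j)$ with $\|z_j\|_\infty\le1$ be arbitrary. Its Laplace transform $Z_j$ is rational with poles in $\Lambda^j$, and

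$$Z_j(s)=-\int_{-\infty}^0e^{-st}z_j(t)\,dt\qquad(\operatorname{Re}s<0),$$

$$\Phi_j(s)Z_j(s)=-\int_0^\infty\varphi_j(\tau)\int_0^\tau e^{-s(\tau-t)}z_j(-t)\,dt\,d\tau\qquad(\operatorname{Re}s>0).$$

Indeed, for $e^{\mu t}$ in place of $z_j$ the last expression equals $(\Phi_j(s)-\Phi_j(\mu))/(s-\mu)$, and $\Phi_j$ vanishes on $\Lambda^j$. Repeated exponents follow by differentiation in $\mu$.

Fix $\varrho\in(0,1]$. For large $j$ we have $|\Phi_j|\ge\varrho^2e^{-2/\varrho}/8$ on the right half of the circle $|s|=\varrho$. Hence, with $c$ independent of $\varrho$ and $j$,

$$|\operatorname{Re}s|\,|Z_j(s)|\le c\varrho^{-2}e^{2/\varrho}\qquad(|s|=\varrho).$$

*Step 4: We prove (ii).* As in Newman (1980), we use that $|1+\varrho^2/s^2|=2|\operatorname{Re}s|/\varrho$ on this circle. The maximum principle for $(1+\varrho^2/s^2)Z_j(s)$ on $|s|\ge\varrho$ gives $|Z_j|\le c\varrho^{-4}e^{2/\varrho}$ on $|s|=\varrho+\varrho^2$. Integrating $e^{s\zeta}Z_j(s)$ over the latter circle yields

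$$|z_j(\zeta)|\le c\varrho^{-3}\exp\big(2/\varrho+(\varrho+\varrho^2)|\zeta|\big),\qquad\zeta\in\mathbb C,\ j\ge j(\varrho).$$

So $(z_j)$ is a normal family, and each limit $F$ obeys this bound for every $\varrho\in(0,1]$. The choice $\varrho=\sqrt{2/|\zeta|}$ shows that $\Xi(x):=F(-x^2)$ has exponential type at most $\sqrt8$. Moreover, $|\Xi|\le1$ on $\mathbb R$.

Bernstein's inequality for entire functions now gives $|\Xi^{(2i)}(0)|\le8^i$ for all $i$. Thus the Taylor coefficients of $F$ are dominated by those of $\cosh\sqrt{8t}=1+4t+\cdots$. As the $z_j$ were arbitrary, (ii) follows. $\Box$

## 3. Size of the gain – main results

We first settle when the gain is bounded at all.

**Theorem 3.1.** *Fix the saturation, the design parameters in (3) and a memory weight $w$.*

(i) *If $w(s)e^{\alpha s}$ is bounded, then $k$ is bounded along every closed-loop solution of every system in $\mathcal N^{m,r}$ with memory $w$.*

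(ii) *Otherwise there is a system in $\mathcal N^{1,1}$ with memory $w$ which, for $y_{\rm ref}=0$, has a global closed-loop solution with $k$ and $N(k)$ unbounded.*

*Proof.* (i) By (4), $\psi(t-s)\le e^{\alpha s}\psi(t)$. The derivatives of $y-y_{\rm ref}$ up to order $r-1$ arise from $e_r$ through proper filters with poles $-k_i<-\alpha$. Hence $\|y^{(i)}\|\le c\psi$ for $i<r$. The memory bound then gives $\|y^{(r)}\|\le c\psi$, and Lemma 2.1 applies with $K=0$.

(ii) Consider

$$\dot y=d_1(t)T(y)(t)+d_2(t)+u,\qquad T(y)(t)=\max_{0\le s\le t}w(s)|y(t-s)|,\qquad y(0)=\psi^0/2.$$

For bounded $d_1,d_2$ this system lies in $\mathcal N^{1,1}$ and has memory $w$. Choose $s_j\ge0$ with $w(s_j+2)e^{\alpha s_j}\to\infty$, and put $c_1:=1+c_0\max_{[1,4/3]}|N|$.

We construct $y$ and $\psi$ together. By Lemma 2.1 and (4), $\psi$ can be continued along any locally Lipschitz $y$. The $j$-th cycle has four phases.

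1. Let $\dot y=c_1y$ until $y$ has a value $Y_j\ge e^{\alpha s_j}$ and $\psi\le2Y_j$. This happens because $\dot\rho\ge\rho$ while $\rho\le1/2$.
2. Decrease $y$ linearly to $0$ in unit time.
3. Keep $y=0$ for time $s_j$.
4. Increase $y$ with slope $w(s_j+2)Y_j$ for unit time.

Throughout, $|\dot y|\le\max\{c_1/w(0),1/w(1),1\}\,T(y)$. So $(y,\psi)$ is a closed-loop solution for the bounded disturbances $d_1:=\dot y/T(y)$ and $d_2:=-\operatorname{sat}(v)$.

Suppose that $N(k)$ is bounded. Then $\dot\psi\le c\psi$, while $\dot\psi=-\alpha\psi+\beta$ in the third phase. At the end of the $j$-th cycle,

$$w(s_j+2)Y_j<\psi\le c\big(Y_je^{-\alpha s_j}+1\big)\le2cY_je^{-\alpha s_j}.$$

This contradicts the choice of $s_j$. $\Box$

**Remark 3.2.** For $w\equiv1$, part (ii) contradicts the boundedness of $k$ asserted in Berger (2025, Thm. 3.1(ii)). Step 4 of the proof given there bounds the supremum of the past output by a multiple of the present value $\psi(t)$, although $\psi$ need not be monotone. On bounded intervals this estimate is valid by (4), so global existence is unaffected.

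The asserted boundedness of $v$ fails already for $\dot y=y$, $y(0)\ne0$, $y_{\rm ref}=0$. A bounded $v$ would give $\kappa(v)/|y|\to0$ and hence a bounded $\psi$.

For systems (2) no memory condition is needed. Fix $A,B,C,g,y_{\rm ref}$, the saturation, and $\alpha,k_i,N$. Define the *residual gain*

$$G:=\lim_{\delta_0\to0}\ \sup\ |N(k(t))|,$$

where the supremum is over all $(\beta,\psi^0,x^0)$ with $\delta\le\delta_0$, all closed-loop solutions and all $t\ge0$.

Below, $o(n)$ denotes a quantity of modulus at most $\eta_nn$, where $\eta_n\to0$ depends only on $\alpha$, $R$ and $N$ (on $\alpha$, $R$ and $\theta$ in Theorem 3.4).

**Theorem 3.3.** *Apply the controller (3), with $u=\operatorname{sat}(v)$, to a system (2).*

(i) *Every maximal solution is global and $k$ is bounded. For each $a>\alpha$ there is $c$, depending only on $A,B,C,p,\alpha,a$, such that*
$$k(t)>k(0)\quad\Longrightarrow\quad\|v(t)\|\le D(\Lambda_a)\|e_r(t)\|+c\delta\psi(t).$$

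(ii) *If the slow poles are real, then $G\le\max\{|N(1)|,9H(\alpha)\}$.*

(iii) *If the slow poles have modulus at most $R$, then $G\le4H(\alpha)+o(n)$.*

(iv) *If, in addition, $m=1$, $(A,C)$ is observable and $\kappa(v)\le|v|$ for all $v$, then $G\ge4H(\alpha-|N(1)|)-o(n)$.*

*In particular, under the assumptions of (iv) and for $N(1)=0$,*

$$\boxed{G=4\sum_{\lambda\ \rm slow}(\operatorname{Re}\lambda+\alpha)+o(n).}$$

*Proof.* For (iii) and (iv) it suffices to consider an arbitrary sequence of systems with $n\to\infty$.

*Step 1: We show (i) and (ii).* Carathéodory's theorem provides maximal solutions in the domain $\{\|e_r\|<\psi,\ \psi>\beta/\alpha\}$. By (5) and Lemma 2.1, $k$ is bounded and the implication in (i) holds. On bounded intervals $x$ is bounded, and by (4) so is $\psi\ge\psi_{\rm des}$. The solution therefore cannot leave every compact subset of the domain in finite time, so it is global.

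We have $\rho(0)\le c\delta\le\sqrt\delta$ for small $\delta$. At each time, either $\rho\le\sqrt\delta$, or (i) gives $|N(k)|\le D(\Lambda_a)+c\sqrt\delta$. Hence

$$G\le\max\{|N(1)|,D(\Lambda_a)\}\qquad\text{for all }a>\alpha.\tag{8}$$

Now (ii) follows from (7) as $a\downarrow\alpha$.

*Step 2: We show (iii).* Take $a=\alpha+\varepsilon$. The real parts in $\Lambda_a$ sum to $h:=H(\alpha)+\varepsilon n$. Each entry has real part at least $\varepsilon$ and modulus at most $R+a$. So Lemma 2.3(ii) applies to the lists $\Lambda_a/h$, and rescaling time gives $D(\Lambda_a)\le(4+o(1))h$. Since $H(\alpha)\le(R+\alpha)n$ and $\varepsilon>0$ is arbitrary, (8) yields (iii).

*Step 3: We realize exponential sums as errors.* Let $m=1$, let $(A,C)$ be observable and let $a\le\alpha$. Let $\Lambda$ consist of the numbers $\lambda+a$ with $\operatorname{Re}\lambda>-a$, and let $X$ be the corresponding spectral subspace of $A$.

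Since $k_i>\alpha$, the matrix $p(A)$ is invertible on $X$. By observability, $\xi\mapsto Cp(A)e^{(A+aI)\,\cdot}\xi$ is an injective map from $X$ to $E(\Lambda)$. The dimensions agree, so it is bijective.

Let $z\in E(\Lambda)$ correspond to $\xi$, and choose

$$\psi^0=\ell,\qquad x^0=\ell e^{-(A+aI)S}\xi .$$

Fixing $\beta$ and $S$ large makes $\delta$ as small as we wish, independently of $\ell$. Since $g$ and the reference are bounded, for each $\tau>0$ we have

$$e_r(t)=\ell e^{-at}\big(z(t-S)+o(1)\big)\quad\text{as }\ell\to\infty,\tag{9}$$

uniformly in $t\in[0,S+\tau]$ and over all inputs with $|u|\le M$.

*Step 4: We show that the funnel hardly widens before time $S$.* Fix $\varepsilon>0$ and $\theta'\in(0,1)$, and take $a:=\alpha-|N(1)|-\varepsilon$ in Step 3. By continuity of $N$ there is $L>0$ with

$$\big|N\big(\tfrac1{1-\rho^2}\big)\big|\le|N(1)|+\tfrac\varepsilon2+L\rho^2,\qquad0\le\rho\le\theta'.$$

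Let $\|z\|_\infty<\theta'$, and define

$$\bar\psi(t):=\ell\exp\Big(-at+L\int_0^tz(s-S)^2\,ds\Big).$$

Let $\ell$ be large. At any $t\in[0,S]$ with $\psi(t)\ge\bar\psi(t)$, (9) gives $\rho(t)\le|z(t-S)|+o(1)\le\theta'$. Also $\beta/\psi\le\beta e^{\alpha S}/\ell=o(1)$. At such times,

$$\frac{\dot\psi}\psi\le-\alpha+\frac\beta\psi+|N(k)|\le-a-\frac\varepsilon2+Lz(t-S)^2+o(1)<\frac{\dot{\bar\psi}}{\bar\psi}.$$

Since $\psi(0)=\bar\psi(0)$, it follows that $\psi(S)\le\bar\psi(S)\le\ell\exp(-aS+L\|z\|_2^2)$.

By (4) with $c_0=1$, we also have $|e_r(S+\tau)|<\psi(S)\exp(\tau\sup_t|N(k(t))|)$. Letting $\ell\to\infty$ and then $\delta\to0$ gives

$$G\ge\frac{\ln|z(\tau)|-L\|z\|_2^2}{\tau}-\alpha.\tag{10}$$

*Step 5: We show (iv).* Put $h:=H(a)\ge H(\alpha-|N(1)|)-\varepsilon n$. For systems with $h\le\varepsilon n$ we trivially have $G\ge4h-4\varepsilon n$. Along the remaining systems, indexed by $j$, Lemma 2.3(i) applies to the lists $\Lambda/h$.

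Let $\gamma_0<4$. Since $t^{-1}\ln\cosh\sqrt{8t}\to4$ as $t\downarrow0$, there are $\tau_0>0$, $\sigma<\sqrt8$ and $0<\theta<\theta'<1$ with

$$\ln\big(\theta\cosh(\sigma\sqrt{\tau_0})\big)>\gamma_0\tau_0.$$

Insert $z(t)=\theta z_j(ht)$ and $\tau=\tau_0/h$ into (10). For large $j$ we have $\|z\|_\infty<\theta'$ and $\|z\|_2^2\le c/h$. Thus

$$G\ge\gamma_0h-Lc/\tau_0-\alpha,$$

where $L$ and $c$ do not depend on $j$. As $\gamma_0<4$ and $\varepsilon>0$ are arbitrary, (iv) follows. $\Box$

The dependence on $H(\alpha)$ is not peculiar to (3). Let $\theta\in(0,1)$ and $K\ge0$. We call $\psi$ a *$\theta$-tight funnel with opening rate $K$* if, for $0\le s\le t$,

$$\|e_r(t)\|<\psi(t)\le\psi_\theta(t):=\max\{\psi_{\rm des}(t),e^*(t)/\theta\},\qquad\psi(t)\le e^{K(t-s)}\psi(s).$$

Define

$$\gamma(\theta):=\sup_{t>0}\frac{\ln(\theta\cosh\sqrt{8t})}{t}.$$

This function is positive, finite and convex in $\ln\theta$, hence continuous on $(0,1)$. It increases to $4$ as $\theta\uparrow1$. From $e^x/2\le\cosh x\le e^x$ we obtain $2/\ln(2/\theta)\le\gamma(\theta)\le2/\ln(1/\theta)$.

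**Theorem 3.4.** *Let $\theta\in(0,1)$, and consider a system (2) with $n\ge1$ slow poles, all of modulus at most $R$.*

(i) *There is $K\le\gamma(\theta)H(\alpha)+o(n)$ such that, for all sufficiently small $\delta$ and every input with $\|u\|\le M$, the causal rule*
$$\psi(t):=\min_{0\le s\le t}e^{K(t-s)}\psi_\theta(s)$$
*defines a $\theta$-tight funnel with opening rate $K$.*

(ii) *Let $m=1$ and let $(A,C)$ be observable. Suppose that for all data with sufficiently small $\delta$, some input with $|u|\le M$ admits a $\theta$-tight funnel with opening rate $K$. Then $K\ge\gamma(\theta)H(\alpha)-o(n)$.*

*Proof.* (i) Only $\|e_r\|<\psi$ needs proof. Take $a=\alpha+\varepsilon$ and $h$ as in Step 2 above, and let $\theta<\theta'<\theta''<1$. Suppose that

$$\theta'\,\Gamma_{\Lambda_a}(t)\le e^{Kt}\qquad(t\ge0).\tag{11}$$

For $c\delta<\theta'-\theta$, (6) then gives $\|e_r(t)\|<e^{K(t-s)}\psi_\theta(s)$ for all $s\le t$, as required. By Gronwall's inequality, (11) always holds with $K=D(\Lambda_a)$. This is bounded for each fixed $n$, because the lists range over a compact set. It remains to treat $n\to\infty$.

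Write $\Gamma:=\Gamma_{\Lambda_a/h}$ and $\gamma'':=\gamma(\theta'')$. Choose $\tau$ with $\cosh\sqrt{8\tau}<e^{\gamma''\tau}$. For large $n$, Lemma 2.3(ii) gives $\Gamma(\tau)\le e^{\gamma''\tau}$ and

$$\theta'\Gamma(t)\le\theta''\cosh\sqrt{8t}\le e^{\gamma''t}\qquad(0\le t\le\tau).$$

By submultiplicativity, $\theta'\Gamma(t)\le e^{\gamma''t}$ for all $t\ge0$. So (11) holds with $K=\gamma''h$. Now let $\theta''\downarrow\theta$ and $\varepsilon\downarrow0$.

(ii) Use Step 3 above with $a=\alpha$ and $\|z\|_\infty<\theta$. By (9), $\psi_\theta(S)=\ell e^{-\alpha S}(1+o(1))$ for every input. The inequality $|e_r(S+\tau)|<e^{K\tau}\psi_\theta(S)$ therefore gives

$$K+\alpha\ge\tau^{-1}\ln|z(\tau)|.$$

As in Step 5, we may assume that $h:=H(\alpha)>\varepsilon n$. Insert $z(t)=\theta_1z_j(ht)$ and $\tau=\tau_0/h$, with $\theta_1<\theta$ and $z_j$ from Lemma 2.3(i). Then

$$\liminf_{n\to\infty}K/h\ge\tau_0^{-1}\ln\big(\theta_1\cosh(\sigma\sqrt{\tau_0})\big).$$

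The supremum of the right-hand side over $\theta_1<\theta$, $\sigma<\sqrt8$ and $\tau_0>0$ is $\gamma(\theta)$. $\Box$

**Remark 3.5.** The lower bound in Theorem 3.4 also applies to designs which know the model and the future. Slack lowers the necessary opening rate only logarithmically: allowing a funnel $1/\theta$ times as wide as the error envelope replaces the factor $4$ by roughly $2/\ln(1/\theta)$ for small $\theta$.

Both lower bounds are worst-case statements. They use initial states which are small compared with $\psi^0$ but large compared with $M$, and the limit $\delta\to0$ is taken before $n\to\infty$. For $N(1)\ne0$, as with $N(s)=s\sin s$, the bounds (iii) and (iv) of Theorem 3.3 leave a gap. None of our results asserts that $\psi$ is bounded.

## 4. Examples

Take the standard saturation and $N(s)=s\sin(\pi s)$, so that $N(1)=0$.

For the integrator chain $y^{(r)}=u$ we have $H(\alpha)=r\alpha$. Hence $G\le9r\alpha$ for every $r$, and $G=(4+o(1))r\alpha$ as $r\to\infty$, for any choice of the $k_i>\alpha$.

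A large gain requires neither instability nor a high relative degree. Let $a_1,\ldots,a_n\in(0,\alpha/2]$ be distinct, and consider a minimal realization of

$$\frac1n\sum_{i=1}^n\frac1{s+a_i}.$$

This system is stable, passive and minimum phase, with relative degree one and high-frequency gain $1$. Nevertheless,

$$G=4\sum_{i=1}^n(\alpha-a_i)+o(n)\ge2n\alpha-o(n).$$

The modes can cancel in the output while the funnel closes, and then emerge together. If instead the funnel rate is chosen below $\min_ia_i$, there are no slow poles and Theorem 3.3(ii) gives $G=0$.
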